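\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=24mm,top=21mm,bottom=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\!\top}}
\newcommand{\DM}{\Delta M}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\dd}{\mathrm{d}}
\begin{document}
\begin{center}
{\Large\bfseries A shared rank-$r$ matrix costs $\log^r(1/\eps)$ softmax tokens,\\[2pt]
and frozen reuse has an error floor.\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{2pt}
\begin{abstract}
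\noindent We determine how many cached tokens a RoPE--softmax head needs to behave like
one prescribed matrix on a bounded set of queries. With bounded values and unrestricted
keys and score offsets, an affine readout of rank $r$ is reproduced to accuracy $\eps$
by $\Theta(\log^r(1/\eps))$ tokens, and by no fewer. For the identity on $[-1,1]$ and
values in $[-V,V]$, the optimal $N$-token error is $q^{N+o(N)}$, where $q$ is the
elliptic nome of modulus $\sin(\pi/2V)$. The banks attaining these rates follow a single
query-independent gradient step. We then ask whether that step is recovered by freezing
the exact effective matrix of Huang, Chlon and Chlon at one query. From rank two onwards
it is not: a curl identity forces an all-anchor reuse error of order at least $V^{-2}$
at unit gain, for every cache length and every fixed score-shift gauge. Four tokens
attain this order. The floor can be removed in rank one, and in every rank by a gauge
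that depends on the anchor.
\end{abstract}

\section{Contribution and relation to earlier bounds}
We ask when one gradient step can serve every query of a softmax head. Huang, Chlon and
Chlon \cite{huang2026} write the head as a unit gradient step whose matrix depends on the
query. They show that a nonconstant finite-cache head is never affine on all of $\R^m$,
and they express the error of reusing one query's matrix as a tokenwise residual; see
also \cite{huang2026b}. Their obstruction sends the query to infinity, whereas their
measurements use normalised inputs. This leaves two questions on bounded query sets: how
nearly affine can an $N$-token head be, and does the frozen matrix become reusable when
it is? Theorems~\ref{thm:lower}, \ref{thm:rate} and \ref{thm:general} answer the first,
and Theorem~\ref{thm:floor} answers the second.

Softmax can imitate a linear map by shrinking the scores and amplifying the output, as
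in \cite[Appendix~F]{ching2026}, but the amplification diverges with the accuracy. With
bounded values, Hu et al.\ \cite{hu2025} obtain error $O(1/N)$ for a truncated scalar
linear function. An infinite Gaussian bank is exactly affine \cite{castin2025}, and
Boursier and Boyer \cite{boursier2025} prove polynomial convergence for sampled banks.
Usami et al.\ \cite{usami2026} prove token lower bounds for a sum of sigmoids, for exact
equality or approximation on the whole space. We know of no earlier matching lower bound
for an affine target on a bounded domain, and of no lower bound for the reuse residual.

Exponential upper bounds with some exponent are to be expected from Gaussian
quasi-interpolation and quadrature \cite{mazya2007,wu2010}. Elliptic rates occur in upper
bounds for exponential sums \cite{braess2005,koyama2023}, and the conformal map used below
is the strip map of Hale and Trefethen \cite{hale2008}. The closest lower-bound method is
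that of Ma, Wu and Yang \cite{ma2024}, who compare a prescribed Gaussian mixture with a
moment matrix of low rank. In attention only a ratio is prescribed, and its denominator
may vary arbitrarily fast. We handle this with a normalised Gram matrix and a Lyapunov
inequality. Conformal estimates for matrices satisfying equations of this type are
familiar from displacement structure \cite{beckermann2017}.

\section{A token bound for shared affine readouts}
\subsection{Features, offsets, and the value bound}
Fix a bank of $N$ tokens and a query position $p$. For a column input $x\in\R^m$, put
$u=(x\T,1)\T$. In the notation of \cite{huang2026}, the RoPE score of token $j$ is
$u\T a_j$, where $a_j=\widehat W_qR(p)\T\widetilde k_j\T/\tau$ combines the augmented
query projection, the rotations, and the cached key. Split $a_j=(k_j\T,\beta_j)\T$ into
a \emph{key} $k_j\in\R^m$ and an \emph{offset} $\beta_j\in\R$. With row values $v_j$,
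the head is
\begin{equation}
s_j(x)=\beta_j+x\T k_j,\qquad Z(x)=\sum_{j}e^{s_j(x)},\qquad
p_j(x)=\frac{e^{s_j(x)}}{Z(x)},\qquad F(x)=\sum_jp_j(x)v_j.
\label{eq:head}
\end{equation}
A \emph{bank} is any finite list of triples $(k_j,\beta_j,v_j)$, so our lower bounds cover
all projection weights and rotary frequencies. Conversely, every bank is realised by a
RoPE head. Choose $\widehat W_q$ with all $a_j$ in its column space, undo the invertible
rotations in the cached keys, and supply keys and values through extra input coordinates
that the query projection ignores.

The model problem is the identity readout on $Q_r=[-1,1]^r$, with $m=r$. For $V>1$, define
\begin{equation}
\eps_r(N,V)=\inf\Bigl\{\sup_{x\in Q_r}\norm{F(x)-x\T}_\infty:\
\text{at most $N$ tokens},\ \norm{v_j}_\infty\le V\Bigr\}.
\label{eq:best}
\end{equation}
The unit vectors $\psi(x)=(\sqrt{p_j(x)})_j\in\R^N$ will be used in both lower bounds.
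Since the scores are affine,
\begin{equation}
K(x,y):=\langle\psi(x),\psi(y)\rangle=\frac{Z(\frac{x+y}2)}{\sqrt{Z(x)Z(y)}}\in(0,1],
\qquad
\psi_j(x)\psi_j(y)=K(x,y)\,p_j\Bigl(\frac{x+y}2\Bigr).
\label{eq:midpoint}
\end{equation}

\subsection{The strip map and its interpolation nodes}
Let $\mathbf K(\ell)$ be the complete elliptic integral of the first kind with modulus
$\ell$. Its nome is $q(\ell)=\exp(-\pi\mathbf K(\sqrt{1-\ell^2})/\mathbf K(\ell))$. Set
\begin{equation}
\kappa=-\log q\Bigl(\sin\frac{\pi}{2V}\Bigr)
=\pi\,\frac{\mathbf K(\cos\frac{\pi}{2V})}{\mathbf K(\sin\frac{\pi}{2V})},
\qquad \lambda=e^{\kappa/2}.
\label{eq:kappa}
\end{equation}
Write $E_\lambda$ for the open ellipse with foci $\pm1$ and semiaxis sum $\lambda$. There
is a conformal bijection
\begin{equation}
\chi:\{z:|\operatorname{Re}z|<V\}\to E_\lambda,\qquad \chi([-1,1])=[-1,1].
\label{eq:chi}
\end{equation}
Indeed, put $\ell=\tan^2(\pi/4V)$. The map $z\mapsto\tan(\pi z/4V)$ sends the strip onto
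the unit disc. Schwarz's map
$\zeta\mapsto\sqrt\ell\operatorname{sn}(2\mathbf K(\ell)\pi^{-1}\arcsin\zeta;\ell)$ sends
$E_{q(\ell)^{-1/4}}$ onto the unit disc \cite[Chapter~VI]{nehari1952}. Both send $[-1,1]$
onto $[-\sqrt\ell,\sqrt\ell]$, and Landen's identity
$q(\ell)^{1/2}=q(2\sqrt\ell/(1+\ell))$ gives $q(\ell)^{-1/4}=\lambda$. We apply $\chi$ to
vectors coordinatewise.

Polynomials of total degree at most $n\ge1$ in $r$ variables form a space of dimension
$D=\binom{n+r}{r}$. Choose $\xi_1,\dots,\xi_D\in Q_r$ to maximise the modulus of its
Vandermonde determinant. By Cramer's rule, the Lagrange polynomials of these Fekete
points satisfy
\begin{equation}
P_i(\xi_l)=\delta_{il},\qquad \sup_{Q_r}|P_i|\le1.
\label{eq:fekete}
\end{equation}
Our test queries are $x_i=\chi^{-1}(\xi_i)\in Q_r$.

We use the Crouzeix--Palencia inequality \cite{crouzeix2017}: if $X$ acts on a
finite-dimensional complex Hilbert space and $f$ is holomorphic near its numerical range
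$\{\langle Xz,z\rangle:\norm z=1\}$, then $\norm{f(X)}$ is at most $1+\sqrt2$ times the
maximum of $|f|$ on that range.

\begin{theorem}[Token bound with unrestricted keys]
\label{thm:lower}
For all $r,n\ge1$ and $V>1$,
\begin{equation}
\boxed{\quad N<D=\binom{n+r}{r}\quad\Longrightarrow\quad
\eps_r(N,V)\ge\frac{V-1}{25^rD^4}\,e^{-\kappa n}.\quad}
\label{eq:lower}
\end{equation}
\end{theorem}
\begin{proof}
Take an admissible bank with error $\eps$. The $D\times D$ Gram matrix
$K=(K(x_i,x_l))$ has unit diagonal and rank at most $N$. For each coordinate $c$, put
\[
X_c=\operatorname{diag}(x_{1,c},\dots,x_{D,c}),\qquad
(H_c)_{il}=\sum_jv_{j,c}\,\psi_j(x_i)\psi_j(x_l).
\]
The value bound gives $\pm H_c\preceq VK$. By \eqref{eq:midpoint},
$(H_c)_{il}=K_{il}F_c(\frac{x_i+x_l}{2})$. Hence $H_c-\frac12(X_cK+KX_c)$ has entries of
modulus at most $\eps$, and operator norm at most $D\eps$. Fix $\theta>D\eps/(V-1)$ and
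let $\Gamma=K+\theta I$. As $\pm X_c\preceq I$,
\[
\pm\tfrac12(X_c\Gamma+\Gamma X_c)\preceq VK+(D\eps+\theta)I\prec V\Gamma.
\]
Thus, in the Hilbert norm $\norm z_\Gamma^2=z^*\Gamma z$ on $\mathbb C^D$, the numerical
range of every $X_c$ lies in the strip of \eqref{eq:chi}.

The Chebyshev polynomials satisfy $|T_s|\le\lambda^s$ on $E_\lambda$, so
$\norm{T_s(\chi(X_c))}_\Gamma\le(1+\sqrt2)\lambda^s$. Expand $P_i$ in the $D$ products
$\prod_cT_{\alpha_c}$ with $|\alpha|\le n$. Each coefficient has modulus at most $2^r$
by \eqref{eq:fekete}. The matrices $X_c$ are diagonal, and $2(1+\sqrt2)<5$, so
\[
P_i(\chi(X_1),\dots,\chi(X_r))=e_ie_i\T,\qquad
\norm{e_ie_i\T}_\Gamma\le5^rD\lambda^n.
\]
Since $N<D$, there is a Euclidean unit vector $z\in\ker K$. Choose $i$ with
$|z_i|^2\ge1/D$. Then
\[
D^{-1}\le|z_i|^2(1+\theta)=\norm{e_ie_i\T z}_\Gamma^2
\le25^rD^2\lambda^{2n}\norm z_\Gamma^2=25^rD^2e^{\kappa n}\theta.
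\]
Let $\theta$ decrease to $D\eps/(V-1)$.
\end{proof}

\section{The same strip map yields matching banks}
\subsection{Sign-valued tokens and the optimal rate}
Let $\Omega$ be the closed set of pairs $(k,v)$ with $k\in\R^r$, $v\in\{\pm V\}^r$, and
$v_ck_c\ge0$ for every $c$. For a probability measure $w$ on $\Omega$, write
\begin{equation}
Z_w(z)=\int e^{z\T k}\,\dd w,\qquad G_w(z)=\int(v-z\T)e^{z\T k}\,\dd w.
\label{eq:defect}
\end{equation}
A finitely supported $w$ with masses $w_j$ is a bank with offsets $\beta_j=\log w_j$, and
its error is $F(x)-x\T=G_w(x)/Z_w(x)$.

Let $\nu$ give the coordinates of $k$ independent Laplace densities $\frac V2e^{-V|k_c|}$,
with $v_c=V\operatorname{sign}k_c$. Direct integration gives
\begin{equation}
Z_\nu(z)=\prod_c\frac{V^2}{V^2-z_c^2},\qquad G_\nu(z)=0
\qquad(|\operatorname{Re}z_c|<V).
\label{eq:laplace}
\end{equation}
This infinite bank has bounded values and is exactly linear on $Q_r$. We thin it by
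Richter's theorem \cite{richter1957,bayer2006}: given $s$ integrable real functions on a
probability space, some probability measure with at most $s+1$ atoms has the same $s$
integrals.

Fix $1<\lambda_0<\lambda$. By compactness there is $V_0\in(1,V)$ with
$|\operatorname{Re}z|\le V_0$ on $\chi^{-1}(\overline{E_{\lambda_0}})$. Put
$W(k)=e^{V_0\norm k_1}$ and $\Lambda=\int W\,\dd\nu<\infty$. Call $w$ \emph{$n$-feasible}
if $\int W\,\dd w\le\Lambda$ and $G_w(x_i)=0$ at all $D$ test queries. In particular,
$\nu$ is $n$-feasible for every $n$. Throughout, $(\nabla F)_{il}=\partial_iF_l$.

\begin{lemma}[Accuracy of feasible banks]
\label{lem:feasible}
There is $C=C(r,V,V_0,\lambda_0)$ such that every $n$-feasible bank satisfies
\begin{equation}
\sup_{x\in Q_r}\norm{F(x)-x\T}_\infty+\norm{\nabla F(0)-I}_{\mathrm{op}}
\le Cn^{2r+1}\lambda_0^{-n}.
\label{eq:feasible}
\end{equation}
\end{lemma}
\begin{proof}
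Let $f$ be a coordinate of $G_w\circ\chi^{-1}$. It is holomorphic near
$\overline{E_{\lambda_0}}^{\,r}$ and bounded there independently of $w$, because
$|e^{z\T k}|\le W(k)$ at the corresponding points $z$. Its Chebyshev coefficients are
therefore $O(\lambda_0^{-|\alpha|})$. The truncation $f_n$ to total degree $n$ satisfies
$|f-f_n|=O(n^{r-1}\lambda_0^{-n})$ on $Q_r$. Since $f(\xi_i)=0$ and
$f_n=\sum_if_n(\xi_i)P_i$, both $f_n$ and $f$ are $O(n^{2r-1}\lambda_0^{-n})$ on $Q_r$.
Markov's inequality, applied to $f_n$ and to each term of the tail, bounds $\nabla f$ by
$O(n^{2r+1}\lambda_0^{-n})$.

On $Q_r$, Jensen's inequality gives $Z_w\ge\int W^{-1}\dd w\ge1/\Lambda$. This bounds
$G_w/Z_w$. Finally, $\nabla F(0)-I=\nabla G_w(0)-\nabla Z_w(0)G_w(0)$ and
$\norm{\nabla Z_w(0)}_1\le\Lambda$.
\end{proof}

\begin{theorem}[Optimal exponential rate]
\label{thm:rate}
For every $V>1$,
\begin{equation}
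\boxed{\quad\lim_{N\to\infty}\eps_1(N,V)^{1/N}=e^{-\kappa}
=q\Bigl(\sin\frac{\pi}{2V}\Bigr).\quad}
\label{eq:nome}
\end{equation}
For every $r\ge1$,
\begin{equation}
\frac{\kappa}{2r^{1/r}}\le
\liminf_{N\to\infty}\frac{-\log\eps_r(N,V)}{(r!\,N)^{1/r}}\le
\limsup_{N\to\infty}\frac{-\log\eps_r(N,V)}{(r!\,N)^{1/r}}\le\kappa.
\label{eq:allranks}
\end{equation}
\end{theorem}
\begin{proof}
The least $n$ with $\binom{n+r}r>N$ is asymptotic to $(r!\,N)^{1/r}$, so
Theorem~\ref{thm:lower} gives the last inequality. Richter's theorem applied to $\nu$
gives an $n$-feasible bank with at most $rD+2$ tokens. Lemma~\ref{lem:feasible}, followed
by $\lambda_0\uparrow\lambda$, gives the first inequality.

For \eqref{eq:nome} it remains to find, when $r=1$, an $n$-feasible bank with at most
$n/2+6$ tokens. We adapt the double-zero argument for extremal quadratures
\cite{karlin1966} to the two half-lines that make up $\Omega$. Put
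$f_i(k,v)=(v-x_i)e^{x_ik}$ for $1\le i\le n+1$. The probability measures with
$\int W\dd w\le\Lambda$ form a weakly compact set. On it, $\int W\dd w$ is lower
semicontinuous, and $\int f_i\,\dd w$ is continuous because $f_i/W\to0$ at infinity.
Hence some feasible measure minimises $\int W\dd w$. By Richter's theorem we may take it
to have finitely many distinct atoms, all of positive mass.

Vary these masses and the nonzero keys. The map to the integrals of
$1,W,f_1,\dots,f_{n+1}$ cannot have surjective differential, since we could then lower
$\int W\dd w$ and preserve the other integrals. Thus there are coefficients, not all
zero, for which $h=\alpha+\gamma W+\sum_ic_if_i$ vanishes at every atom and
$\partial_kh$ vanishes at every atom with nonzero key. Write $\partial=\partial_k$ and
$P(k)=\sum_ic_ie^{x_ik}$. On the positive and negative half-lines, $h$ equals
\[
h_+=\alpha+\gamma e^{V_0k}+(V-\partial)P,\qquad
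h_-=\alpha+\gamma e^{-V_0k}-(V+\partial)P.
\]
With $L=\partial(\partial^2-V_0^2)$, both lead to the same exponential sum:
\[
U:=(V^2-\partial^2)LP=(\partial+V)Lh_+=(\partial-V)Lh_-.
\]

We may assume that some key is nonzero, as otherwise there are at most two atoms.
Suppose $U\equiv0$. Since $|x_i|<V_0<V$, this forces $P$ to be a constant $c$. The
condition $\partial h=0$ at a nonzero key then gives $\gamma=0$. Both values $\pm V$
occur in the bank, because $F(x_1)=x_1\in(-V,V)$. Hence $\alpha\pm Vc=0$ and all
coefficients vanish, a contradiction.

So $U$ is a nonzero sum of at most $n+1$ real exponentials, and has at most $n$ real
zeros counted with multiplicity. Let $N_+$ and $N_-$ count the atoms with positive and
negative keys. These are double zeros of $h_+$ and $h_-$. By Rolle's theorem, each of
the four real first-order factors removes at most one zero on a half-line. Therefore
$(2N_+-4)+(2N_--4)\le n$. At most two atoms have key zero, which gives the bound $n/2+6$.
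\end{proof}
At $V=2$ the exponent is $\kappa=\pi$, so each further token asymptotically divides the
optimal scalar error by $e^\pi$. For $r\ge2$ we do not identify the exact constant;
\eqref{eq:allranks} determines it within a factor $2r^{1/r}<3$.

\begin{corollary}[A query-independent unit gradient step]
For an $n$-feasible bank, define
\begin{equation}
\mathcal E(B)=\frac12\sum_jw_j\norm{k_j\T B-(v_j-F(0))}_2^2,\qquad
B_1=0-\nabla\mathcal E(0).
\end{equation}
Then $F(x)=F(0)+x\T B_1+O(n^{2r+1}\lambda_0^{-n})$ uniformly on $Q_r$.
\end{corollary}
\begin{proof}
We have $B_1=\sum_jw_jk_j(v_j-F(0))=\nabla F(0)$. Apply \eqref{eq:feasible}.
\end{proof}

\subsection{General readouts, normalised inputs, and several heads}
\begin{theorem}[Rank determines the token cost]
\label{thm:general}
Let $\mathcal X\subset\R^m$ be compact with nonempty interior, and let $M$ have rank
$r\ge1$. Let $\mathcal V$ be a compact convex set whose interior contains $b+x\T M$ for
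all $x\in\mathcal X$. The least size of a bank with values in $\mathcal V$ and
$\sup_{\mathcal X}\norm{F(x)-b-x\T M}_2\le\eps$ is
\begin{equation}
\boxed{\quad\Theta\bigl(\log^r(1/\eps)\bigr)\qquad(\eps\to0),\quad}
\end{equation}
with constants depending on $\mathcal X$, $\mathcal V$, $b$, and $M$.
\end{theorem}
\begin{proof}
Query translations are absorbed by the offsets, and value translations commute with
$F$. We may thus assume $0\in\operatorname{int}\mathcal X$ and $b=0$. Choose
$A_0\in\R^{m\times r}$ such that $A_0Q_r\subset\mathcal X$ and $A_0\T M$ has a right
inverse $B_0$. Then $y\mapsto F(A_0y)B_0$ is a head with the same number of tokens,
values in a fixed bounded set, and error $O(\eps)$ against $y\T$ on $Q_r$.
Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, factor $M=AB$ through $\R^r$. The compact convex set
$\mathcal U=\{y:y\T B\in\mathcal V\}$ contains $Y=A\T\mathcal X$, and hence $0$, in its
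interior. Its support function $h$ is Lipschitz, satisfies $h(k)\ge c\norm k_2$, and has
gradient in $\mathcal U$ almost everywhere. Let $\nu_h$ have density proportional to
$e^{-h}$, and redefine $G_w(z)=\int(\nabla h(k)-z)e^{z\T k}\dd w$. For
$\operatorname{Re}z\in\operatorname{int}\mathcal U$, the function $e^{z\T k-h(k)}$ and
its gradient in $k$ decay exponentially. That gradient integrates to zero, so
$G_{\nu_h}(z)=0$. The same integration by parts underlies linear posterior means for
conjugate priors \cite{diaconis1979}.

Choose $\theta\in(0,1)$ and $t>0$ with $Y+2tQ_r\subset\theta\mathcal U$. Cover $Y$ by
finitely many cubes $y_l+tQ_r$ with $y_l\in Y$. Apply Richter's theorem on the set where
$h$ is differentiable. It gives a measure $w$ with $O(n^r)$ atoms that preserves
$\int e^{\theta h}\dd\nu_h$ and the vanishing of all Taylor coefficients of $G$ of
degree at most $n$ at every $y_l$. On the complex polydiscs of radius $2t$ about these
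centres, $|e^{z\T k}|\le e^{\theta h(k)}$, so $G_w$ is bounded independently of $n$.
Cauchy's estimates give $G_w=O(n^{r-1}2^{-n})$ on $Y$. Jensen's inequality gives
$Z_w(y)\ge\exp(-\norm y_2\int\norm k_2\dd w)$, which is bounded below on $Y$
independently of $n$. The bank with keys $Ak_j$, offsets $\log w_j$, and values
$\nabla h(k_j)\T B$ thus has error at most $\eps$ for some $n=O(\log(1/\eps))$.
\end{proof}

If a normalised input ranges over a sphere and $\operatorname{rank}W_q<m$, its component
in the column space of $W_q$ fills a ball. Theorem~\ref{thm:general} applies on that ball
to readouts that factor through $W_q$, as the effective matrices of \cite{huang2026} do
in the original-score gauge.

\begin{corollary}[Heads divide the exponent]
Fix $V>1$ and a divisor $H$ of $r$. A sum of $H$ heads with $\norm{v_j}_\infty\le V$
reproduces $x\T$ on $Q_r$ to accuracy $\eps$ with $O(\log^{r/H}(1/\eps))$ tokens per
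head, and this order is necessary.
\end{corollary}
\begin{proof}
For sufficiency, assign $r/H$ coordinates to each head. Conversely, putting $H$ heads of
$N$ tokens over a common denominator gives one head of $N^H$ tokens, whose keys, offsets,
and values are sums over the heads \cite[Proposition~1]{usami2026}. Apply
Theorem~\ref{thm:lower} with value bound $HV$.
\end{proof}

\section{Secant potential, gauge, and the frozen-reuse floor}
\subsection{The effective matrix is a rescaled gradient}
Let $\rho(s)=\int_0^1e^{ts}\dd t$ and $\mu=N^{-1}\sum_jv_j$. The effective matrix of
\cite{huang2026} is $\DM(x)=Z(x)^{-1}\sum_j\rho(s_j(x))a_j(v_j-\mu)$. It satisfies
$F(x)=\mu+u\T\DM(x)$, because $s\rho(s)=e^s-1$ and $\sum_j(v_j-\mu)=0$. Let $S(x)$
consist of its first $m$ rows. Freezing the matrix at an anchor query $a$ gives
\begin{equation}
F_a^{\mathrm{fr}}(x)=\mu+u\T\DM(a)=F(a)+(x-a)\T S(a).
\end{equation}
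For independent $a$ and $x$ uniform on $Q_m$, the all-anchor root mean squared error is
\begin{equation}
\eta=\bigl(\E\norm{F(x)-F_a^{\mathrm{fr}}(x)}_2^2\bigr)^{1/2}.
\label{eq:eta}
\end{equation}
The score-shift gauge $g\in\R^{m+1}$ replaces every $a_j$ by $a_j-g$. This is another
bank with the same $F$ and a new matrix $S^g$. A bound for all banks therefore holds in
every fixed gauge.

The obstruction comes from the following consequence of the chain rule:
\begin{equation}
\boxed{\quad Z(x)S(x)=\nabla\Psi(x),\qquad
\Psi(x)=\sum_j\Bigl(\int_0^{s_j(x)}\rho(s)\,\dd s\Bigr)(v_j-\mu).\quad}
\label{eq:potential}
\end{equation}
In the plane, the columns of $ZS$ are thus curl-free, which can be written as
\begin{equation}
\partial_1Z=\partial_1\bigl(Z(1-S_{22})\bigr)+\partial_2(ZS_{12}),\qquad
\partial_2Z=\partial_2\bigl(Z(1-S_{11})\bigr)+\partial_1(ZS_{21}).
\label{eq:curl}
\end{equation}
If $S\equiv I$, then $Z$ is constant, and \eqref{eq:midpoint} makes $F$ constant. The
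next lemma makes this quantitative without any bound on the variation of $Z$.

\subsection{A floor independent of cache length}
In this subsection, $c$ and $C$ denote positive absolute constants.

\begin{lemma}[Planar rigidity]
\label{lem:planar}
Let $m=2$ and $v_j\in\R^2$, with $\norm{v_j}_2\le V$ and $V\ge1$. For every row $b$,
\[
\delta:=\int_{Q_2}\bigl(\norm{F(x)-b-x\T}_2+\norm{S(x)-I}_{\mathrm F}\bigr)\dd x
\ge cV^{-2}.
\]
\end{lemma}
\begin{proof}
We may assume that $\delta$ is below a small absolute constant. Write
$Q(x,t)=x+tQ_2$. Let $E=\norm{S-I}_{\mathrm F}$ on $Q_2$ and $E=0$ elsewhere, and let
$E^*(x)$ be the supremum over $t$ of the mean of $E$ on $Q(x,t)$. We show that
$E^*\ge cV^{-2}$ on a set of area at least $1/2$. The Hardy--Littlewood inequality
$|\{E^*\ge s\}|\le C\delta/s$ then proves the lemma.

\emph{Step 1: squares on which $Z$ is controlled.}
The function $\phi=\log Z$ is smooth and convex. For $x\in Q(0,\frac12)$, let $i=i(x)$
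be the least nonnegative integer with $\norm{\nabla\phi(x)}_\infty\le2^i$. Call $x$
\emph{good} if
\[
\partial_e\phi(x+2^{-i-4}e)\le2^i\qquad\text{for all }e\in\{\pm e_1,\pm e_2\}.
\]
For fixed $i$ and $e$, a point that fails this test satisfies
$\partial_e\phi(x)\le2^i<\partial_e\phi(x+2^{-i-4}e)$. By monotonicity of
$\partial_e\phi$, such points on a line parallel to $e$ form a set of diameter at most
$2^{-i-4}$. The points that are not good thus have area at most
$4\sum_{i\ge0}2^{-i-4}=1/2$, leaving good points of area at least $1/2$.

Fix a good $x$ and put $t=2^{-i-6}$. Convexity gives $\phi\le\phi(x)+1/16$ at the four
points $x+2^{-i-4}e$, and hence on their convex hull. Therefore $Z\le2Z(x)$ on
$Q(x,2t)\subset Q_2$.

\emph{Step 2: the curl identity flattens $Z$.}
Fix a smooth even probability density $\zeta$ supported in $(-1,1)^2$. Put
$\zeta_t=t^{-2}\zeta(\cdot/t)$ and $\overline Z=Z*\zeta_t$. Convolve \eqref{eq:curl} with
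$\zeta_t$ and move the derivatives on the right onto $\zeta_t$. On $Q(x,t)$ this gives
\[
\norm{\nabla\overline Z}_2\le Ct^{-3}\int_{Q(x,2t)}ZE\le Ct^{-1}Z(x)E^*(x).
\]
Since $Z$ is convex, $Z\le\overline Z\le\overline Z(x)+A$ on $Q(x,t)$, where
$A=CZ(x)E^*(x)$. The function $f=\overline Z(x)+A-Z$ is therefore concave and nonnegative
on $Q(x,t)$, so $f(x+y)\ge(1-\norm y_\infty/t)f(x)$ for $y\in Q(0,t)$. Also
$\int f(x+y)\zeta_t(y)\,\dd y=A$. Hence $f(x)\le CA$. Since
$Z(x+y)-Z(x)=f(x)-f(x+y)\le f(x)$, we obtain
\begin{equation}
\sup_{Q(x,t)}Z\le Z(x)\bigl(1+CE^*(x)\bigr).
\label{eq:flat}
\end{equation}

\emph{Step 3: a flat $Z$ cannot carry unit gain.}
If $i\ge1$, then $\partial_e\phi(x)>2^{i-1}$ for some $e$. Convexity gives
$Z(x+te)\ge e^{1/128}Z(x)$, and \eqref{eq:flat} gives $E^*(x)\ge c\ge cV^{-2}$.

If $i=0$, then $t=1/64$. For $y\in Q(0,t)$, equations \eqref{eq:midpoint} and
\eqref{eq:flat} give $K:=K(x+y,x-y)\ge(1+CE^*(x))^{-1}$. By Cauchy--Schwarz,
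\[
\norm{F(x+y)-F(x-y)}_2\le V\sum_j\bigl|\psi_j(x+y)^2-\psi_j(x-y)^2\bigr|
\le2V\sqrt{1-K^2}\le CV\sqrt{E^*(x)}.
\]
The mean of the left side over $y\in Q(0,t)$ is at least the mean of $2\norm y_2$ minus
$C\delta$. This is at least $c$ because $\delta$ is small. Thus $E^*(x)\ge cV^{-2}$.
\end{proof}

\begin{theorem}[Frozen-reuse floor]
\label{thm:floor}
Take any bank with $m\ge2$. Let $b+x\T M$ be the least-squares affine fit to $F$ on
$Q_m$, and put $V_*=\max_j\norm{v_j-b}_2$. Suppose that two rows of $M$ form a matrix
with second singular value $\sigma>0$. Then, in every fixed gauge,
\begin{equation}
\boxed{\quad\eta\ge c\,\frac{\sigma^3}{V_*^2}.\quad}
\label{eq:floor}
\end{equation}
The constant does not depend on the cache length, keys, offsets, or dimensions.
\end{theorem}
\begin{proof}
Every frozen readout is affine in $x$, and the least-squares residual is orthogonal to
affine functions. Since $x$ has covariance $I/3$,
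\begin{equation}
\eta^2\ge\E\norm{F(x)-b-x\T M}_2^2+\tfrac13\E\norm{S(a)-M}_{\mathrm F}^2.
\label{eq:pythagoras}
\end{equation}
Take the two rows to be the first two, and let $P$ be their right inverse of norm
$1/\sigma$. The first row is $3\E[x_1(F(x)-b)]$, so $\sigma\le\frac32V_*$. Put
$V=2V_*/\sigma\ge1$.

Fix $x_3,\dots,x_m$, absorb them into the offsets, and replace the values by $(v_j-b)P$.
The scores are unchanged. This planar bank has values bounded by $V$ and output $(F-b)P$,
and its matrix $S$ consists of the first two rows of the original $SP$. On the slice,
$x\T MP$ is $(x_1,x_2)$ plus a constant. Apply Lemma~\ref{lem:planar}, average over the
slices, and use \eqref{eq:pythagoras}:
\[
cV^{-2}\le\frac4\sigma\,\E\bigl(\norm{F(x)-b-x\T M}_2+\norm{S(x)-M}_{\mathrm F}\bigr)
\le\frac{4(1+\sqrt3)}{\sigma}\,\eta.\qedhere
\]
\end{proof}
For $r\ge2$, the banks of Theorem~\ref{thm:rate} separate the two notions of a shared
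matrix. One fixed matrix describes them with error $\exp(-\Theta(N^{1/r}))$. Yet
$\sigma\to1$ and $V_*$ stays bounded, so their frozen-reuse error stays bounded away from
zero. A persistent reuse residual therefore need not indicate nonlinearity of the head.

\section{Closed-form calibration of the floor}
\subsection{Four tokens attain the order}
Take $m=2$, zero offsets, keys $\xi/V$, and values $V\xi\T$, for $\xi\in\{\pm1\}^2$. Then
$\mu=0$ and
\[
F_c(x)=V\tanh(x_c/V),\qquad
S(a)=\frac{\sum_\xi\rho(a\T\xi/V)\,\xi\xi\T}{\sum_\xi e^{a\T\xi/V}}=I+O(V^{-2}),
\]
because the terms odd in $\xi$ cancel. As $V\to\infty$ we have $\eta=O(V^{-2})$,
$\sigma\to1$, and $V_*=\sqrt2V$. The order in \eqref{eq:floor} is thus sharp. At a given
gain and value bound, a longer cache improves on this example by at most a constant factor.

\subsection{Rank one and anchor-dependent gauges}
Theorem~\ref{thm:floor} needs both its rank condition and its fixed gauge.

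\begin{proposition}[Removal of the floor]
Let $r\ge1$ and $V>1$. There are banks with zero offsets and $\norm{v_j}_\infty\le V$,
and a continuous gauge $g(a)$, such that $F(x)\to x\T$ and $S^{g(a)}(a)\to I$ uniformly
on $Q_r$ as $N\to\infty$. The frozen-reuse error then tends to zero uniformly. For $r=1$
one may take $g=0$.
\end{proposition}
\begin{proof}
Sample the tokens independently from $\nu$. The envelope $(1+\norm k_1)e^{\norm k_1}$ is
integrable. By the uniform law of large numbers and \eqref{eq:laplace}, almost surely
$\mu\to0$ and
\[
N^{-1}Z(x)\to Z_\nu(x),\qquad N^{-1}\sum_je^{x\T k_j}(v_j-\mu)\to Z_\nu(x)x\T
\qquad\text{in }C^1(Q_r).
\]
In particular, $F(x)\to x\T$. At an anchor $a$, parametrise $g$ by its first $r$
coordinates $\gamma$ and its score shift $\omega=(a\T,1)g$. The integral formula for
$\rho$ gives
\begin{align*}
S^g(a)&=\frac1{Z(a)}\int_0^1e^{(1-t)\omega}\sum_je^{ta\T k_j}(k_j-\gamma)(v_j-\mu)\,\dd t\\
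&\to\frac1{Z_\nu(a)}\int_0^1e^{(1-t)\omega}
\Bigl[Z_\nu(ta)I+t\bigl(\nabla Z_\nu(ta)-Z_\nu(ta)\gamma\bigr)a\T\Bigr]\dd t,
\end{align*}
uniformly for $a\in Q_r$ and bounded $(\omega,\gamma)$. The limit equals $I$ when
\begin{equation}
\int_0^1e^{(1-t)\omega}Z_\nu(ta)\,\dd t=Z_\nu(a),\qquad
\gamma=\frac{\int_0^1te^{(1-t)\omega}\nabla Z_\nu(ta)\,\dd t}
{\int_0^1te^{(1-t)\omega}Z_\nu(ta)\,\dd t}.
\label{eq:repair}
\end{equation}
The first integral increases from $0$ to $\infty$ with positive derivative in $\omega$.
Thus \eqref{eq:repair} has a unique solution, which is continuous and hence bounded on
$Q_r$. For $r=1$ and $g=0$, the integrand in the limit is $\partial_t[tZ_\nu(ta)]$, so
the limit is already $1$.
\end{proof}
The first condition in \eqref{eq:repair} says that the gradient-step coefficients have
total mass one in the limit. The second centres the keys.

\paragraph{Scope.}
The matching token counts are asymptotic at fixed rank, and their upper bounds use free
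score offsets. The floor averages over uniform anchors and queries, so it allows
individual anchors to perform well. We make no claim about its numerical size on the
query distribution of a pretrained model.

{\small
\begin{thebibliography}{99}
\bibitem{huang2026} J.~Huang, M.~Chlon, and L.~Chlon. RoPE attention is an exact
forward-pass gradient step with softmax intact. arXiv:2609.06685, 2026.
\bibitem{huang2026b} J.~Huang, M.~Chlon, G.~Gutin, and L.~Chlon. Exact finite attention
responses from RoPE derivatives. arXiv:2609.14127, 2026.
\bibitem{ching2026} M.~Ching, I.~Popescu, N.~Smith, T.~Ma, W.~G. Underwood, and R.~J.
Samworth. Efficient and minimax optimal in-context nonparametric regression with
transformers. arXiv:2601.15014, 2026.
\bibitem{hu2025} J.~Y.-C. Hu, H.~Liu, H.-Y. Chen, W.~Wu, and H.~Liu. Universal
approximation with softmax attention. arXiv:2504.15956, 2025.
\bibitem{castin2025} V.~Castin, P.~Ablin, J.~A. Carrillo, and G.~Peyr\'e. A unified
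perspective on the dynamics of deep transformers. Preprint, 2025.
\bibitem{boursier2025} E.~Boursier and C.~Boyer. Softmax as linear attention in the
large-prompt regime: a measure-based perspective. arXiv:2512.11784, 2025.
\bibitem{usami2026} H.~Usami, K.~Hara, A.~Tsuboi, and N.~Matsuda. Exact fusion of softmax
attention heads can require exponentially many atoms. arXiv:2611.02943, 2026.
\bibitem{mazya2007} V.~Maz'ya and G.~Schmidt. \emph{Approximate Approximations}. American
Mathematical Society, 2007.
\bibitem{wu2010} Y.~Wu and S.~Verd\'u. The impact of constellation cardinality on Gaussian
channel capacity. In \emph{Proc.\ 48th Allerton Conference}, 2010.
\bibitem{braess2005} D.~Braess and W.~Hackbusch. Approximation of $1/x$ by exponential
sums in $[1,\infty)$. \emph{IMA J. Numer. Anal.}, 25:685--697, 2005.
\bibitem{koyama2023} Y.~M. Koyama. Exponential sum approximations of finite completely
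monotonic functions. arXiv:2301.08931, 2023.
\bibitem{hale2008} N.~Hale and L.~N. Trefethen. New quadrature formulas from conformal
maps. \emph{SIAM J. Numer. Anal.}, 46:930--948, 2008.
\bibitem{ma2024} Y.~Ma, Y.~Wu, and P.~Yang. On the best approximation by finite Gaussian
mixtures. arXiv:2404.08913, 2024.
\bibitem{beckermann2017} B.~Beckermann and A.~Townsend. On the singular values of matrices
with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.
\bibitem{nehari1952} Z.~Nehari. \emph{Conformal Mapping}. McGraw-Hill, 1952.
\bibitem{crouzeix2017} M.~Crouzeix and C.~Palencia. The numerical range is a
$(1+\sqrt2)$-spectral set. \emph{SIAM J. Matrix Anal. Appl.}, 38:649--655, 2017.
\bibitem{richter1957} H.~Richter. Parameterfreie Absch\"atzung und Realisierung von
Erwartungswerten. \emph{Bl\"atter der DGVFM}, 3:147--162, 1957.
\bibitem{bayer2006} C.~Bayer and J.~Teichmann. The proof of Tchakaloff's theorem.
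\emph{Proc. Amer. Math. Soc.}, 134:3035--3040, 2006.
\bibitem{karlin1966} S.~Karlin and W.~J. Studden. \emph{Tchebycheff Systems: With
Applications in Analysis and Statistics}. Interscience, 1966.
\bibitem{diaconis1979} P.~Diaconis and D.~Ylvisaker. Conjugate priors for exponential
families. \emph{Ann. Statist.}, 7:269--281, 1979.
\end{thebibliography}}
\end{document}
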